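# The Worst-Case Turnover of Portfolios That Minimize a Robust Estimator of Risk

Claude

*Autonomous unpublished manuscript*

Robust estimators of risk were brought into portfolio selection to keep weights from fluctuating as the estimation window rolls forward. We show that minimizing them can have the opposite effect. We consider i.i.d. returns on $N$ assets, windows of length $T$, bounded leverage, and policies that ignore the order of the observations.

Take any risk estimator that is continuous in Hampel's sense and decreases when returns are scaled down (or shifted up), and any market with a positive density and a unique optimal portfolio. For each large $T$, every weak neighborhood of that market contains a market in which expected turnover is at least of order $T^{-1/2}$, while that of the traditional minimum-variance portfolio is $O(1/T)$. No fixed continuous penalty on the weights prevents this.

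We then bound the instability of any minimizer by its in-sample optimism, without assuming convexity, smoothness or uniqueness. This leads to the exact worst-case order for the S-portfolio with Tukey's biweight loss. Suppose a small fraction $\varepsilon$ of returns deviates from a normal distribution whose minimum-variance portfolio is feasible. Then worst-case turnover, measured by relative tracking error capped at one, is of order $\sqrt{\varepsilon N/T}$ as $T\to\infty$, with constants independent of $N$ and $\varepsilon$. A one-factor market with large asset-specific jumps attains this order.

*Key words:* portfolio choice, turnover, robust statistics, S-estimators, algorithmic stability.

## 1. Introduction

An investor who re-estimates a portfolio on a rolling window trades even when the distribution of returns never changes. Each new observation displaces an old one, and the weights respond. For the sample minimum-variance portfolio in a well-behaved market, the response is of order $1/T$, where $T$ is the window length. A single extreme return can make it much larger.

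DeMiguel and Nogales (2009) addressed this problem by minimizing a robust estimator of portfolio risk, so that estimation and optimization take place in one step. They computed the influence functions of the resulting M- and S-portfolios and used a Taylor expansion to translate them into weight changes of order $1/T$. The quantity of real interest is the turnover itself, and robust statistics asks how large it can be over a neighborhood of the assumed distribution. An influence function cannot answer this question. It follows one local solution of a nonconvex program, while the global solution may move between local solutions.

We give three results on this question. The first, Theorem 1, applies to every risk estimator that is continuous in the sense of Hampel (1971) and decreases when returns are scaled down or shifted up. Near any market with a positive density and a unique optimum, the worst-case turnover of its minimizer is at least of order $T^{-1/2}$. The unfavorable markets depend on $T$, but they share a fixed finite support, and on them the minimum-variance portfolio has turnover $O(1/T)$. The robust policy therefore trades more by a factor of order at least $\sqrt T$.

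The second result, Theorem 2, is a general upper bound. The change in a minimizer, measured through the loss on a fresh observation, is at most twice the amount by which in-sample risk understates out-of-sample risk.

The third result, Theorem 3, determines the worst-case turnover of the S-portfolio under small contaminations of normal returns, when the minimum-variance portfolio of the normal distribution is feasible. As $T\to\infty$, it is $\sqrt{\varepsilon N/T}$ up to constants that depend only on the loss function. The upper bound holds in finite samples with an additional term $N/T$. The lower bound holds in a single market that does not depend on $T$.

Several strands of earlier work are close to ours. One-step robust portfolios also appear in Lauprete et al. (2002), and two-step portfolios based on robust covariance matrices in Perret-Gentil and Victoria-Feser (2004). Cont et al. (2010) found a conflict between robustness and subadditivity of risk measures; see also Shapiro and Li (2026). Embrechts et al. (2022) showed that optimizing value-at-risk is not robust, although value-at-risk itself is. These results concern continuity and do not give turnover rates.

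In regression, high-breakdown fits are known to be discontinuous in the data; see Hettmansperger and Sheather (1992), Davies (1993), and the topological treatment of Ellis (1998). Their maximum bias has order $\sqrt\varepsilon$ (Martin et al. 1989, Yohai and Zamar 1993). Ben-David et al. (2006) observed that tied optima make clustering unstable. What we add is the frequency of the jumps under sampling, their presence for the whole class of estimators above, and the sharp dependence on dimension.

In learning theory, Caponnetto and Rakhlin (2006) showed that changing $o(\sqrt T)$ observations has a vanishing effect on an empirical minimizer over a Donsker class. Mukherjee et al. (2006) and Shalev-Shwartz et al. (2010) relate optimism to the change in loss at the replaced observation. Theorem 2 uses their exchangeability identity, but it controls the absolute change at an independent observation, which is what determines turnover. Finally, Chakraborty et al. (2026) and Iverson et al. (2026) ask how stable the best possible estimator can be. Our subject is how stable risk minimizers are.

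Section 2 presents an example, and Section 3 defines the policies. Section 4 states the three theorems. Section 5 shows that averaging restores stability, and Section 6 concludes. All proofs are in Appendix A.

## 2. On the instability of the robust portfolios

### 2.1. A market with jumps

Let $e\in\mathbb R^N$ be the vector of ones and $e_i$ the $i$th unit vector. Consider the return distribution

$$P=(1-\varepsilon)\,\mathcal N(0,\Sigma)+\varepsilon Q,\qquad \Sigma=(1-\theta\varepsilon)\,ee^\top+\theta\varepsilon N I, \tag{1}$$

where $Q$ is uniform on the $2N$ points $\pm Je_i$ and $\theta,J>0$ are parameters. On most dates, returns follow a normal one-factor model. On the others, one asset jumps. By symmetry, the minimum-variance portfolio is $e/N$.

### 2.2. A rolling-horizon heuristic

Take $N=2$ and $J$ large. An investor who holds both assets is hit by a jump on a fraction $\varepsilon$ of dates. One who holds a single asset is hit half as often, by jumps twice as large. An estimator with a bounded loss charges the same amount for every large jump. If the assets are highly correlated on normal dates, it therefore prefers to hold essentially one asset.

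The choice between the two assets is then decided by the sign of a sum of $T$ centered terms. The sum has size $\sqrt T$, and rolling the window changes it by an amount of order one. The sign should thus change with probability of order $T^{-1/2}$ per period, and each change moves almost all wealth. Theorem 3 confirms this order for every $N$.

### 2.3. Discussion

Proposition 2 of DeMiguel and Nogales (2009) states that the influence function of the S-portfolio is bounded. This requires a restriction on the perturbing return $\hat r$. The right-hand side of their linear system contains $\psi((w^\top\hat r-m)/s)\,\hat r$, which is unbounded when $\hat r$ grows with $w^\top\hat r$ fixed.

The instability above has a different source. The contamination in (1) is bounded, and the large trades come from switching between solutions.

## 3. One-step portfolios and their turnover

### 3.1. Policies

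A *market* is the law $P$ of a return vector $R\in\mathbb R^N$, $N\ge2$. The returns $r_1,r_2,\dots$ are i.i.d. from $P$, and $\hat P$ is the empirical law of $r_1,\dots,r_T$. We write $Pg$ for the mean of $g$ under $P$. The feasible set is

$$W=\{w: e^\top w=1,\ \|w\|_1\le B\},\qquad 1\le B<\infty .$$

The choice $B=1$ forbids short sales.

A *policy* is a measurable map from windows to $W$ that is invariant under permutations of the dates. We write $\hat w$ for its value on $(r_1,\dots,r_T)$ and $\hat w'$ for its value on $(r_2,\dots,r_{T+1})$. *Turnover* is the expected size of $\hat w-\hat w'$, so it excludes trades caused by price drift. The policy that minimizes sample variance over $W$ is $\hat w_{\rm MV}$. Ties may be broken in any measurable, permutation-invariant way.

### 3.2. M- and S-portfolios

For $(w,m)\in W\times\mathbb R$, put $f(x)=w^\top x-m$. The M-portfolio with loss $\rho$ minimizes $\hat P\rho(f)$. The S-portfolio minimizes

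$$s(f)=\inf\{s>0:\hat P\rho(f/s)\le K\},\qquad K=E\rho(z), \tag{2}$$

where $z$ is standard normal. For the S-portfolio we use Tukey's biweight loss, normalized as $\rho(x)=1-(1-x^2/c^2)_+^3$, with $c>0$ fixed.

### 3.3. General robust risk estimators

Let $\mathcal F$ be the set of laws on $\mathbb R$ with an almost everywhere positive density.

**Definition 1.** A sequence of functions $\mathcal R_T:\mathbb R^T\to\mathbb R$ is a *robust risk estimator* if there is a functional $\mathcal R:\mathcal F\to\mathbb R$ with two properties.

- **(R1)** $\mathcal R_T(u^T)\to\mathcal R(F)$ whenever the empirical laws of the vectors $u^T\in\mathbb R^T$ converge weakly to some $F\in\mathcal F$.
- **(R2)** For one of the two families $\Gamma_t(x)=\exp(-t)x$ and $\Gamma_t(x)=x+t$, we have $\mathcal R(\Gamma_t(X))<\mathcal R(X)$ for all $t>0$ and all $X$ with law in $\mathcal F$.

Property (R1) is Hampel's continuity condition. The definition covers S-estimators, M-estimators with the Welsch or biweight loss, the median absolute deviation, interquantile ranges, trimmed variances, value-at-risk and range value-at-risk. It excludes the variance, expected shortfall and Huber's M-estimator of risk, which one observation can make arbitrarily large.

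Given a continuous penalty on $W$, possibly zero, the associated one-step problem is

$$\min_{w\in W}\ \Lambda_T(w)=\mathcal R_T(w^\top r_1,\dots,w^\top r_T)+\operatorname{pen}(w). \tag{3}$$

## 4. Analysis of portfolio turnover

### 4.1. A lower bound for every robust estimator

**Theorem 1.** *Let $(\mathcal R_T)$ be a robust risk estimator. For each $T$, let $\hat w$ be a policy that solves (3) to within a tolerance that tends to zero as $T\to\infty$. Let $P_0$ be a market with a positive density for which $\mathcal R(w^\top R)+\operatorname{pen}(w)$ has a unique minimizer in $W$, and let $\mathcal U$ be a weak neighborhood of $P_0$.*

*Then there are a finite set $\mathcal X\subset\mathbb R^N$ and constants $c_1,c_2>0$ such that, for every sufficiently large $T$, some market $P\in\mathcal U$ supported on $\mathcal X$ satisfies*

$$E\|\hat w-\hat w'\|_1\ge \frac{c_1}{\sqrt T}\qquad\text{and}\qquad E\|\hat w_{\rm MV}-\hat w_{\rm MV}'\|_1\le\frac{c_2}{T}.$$

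The proof builds, for each portfolio $v$ near the optimum, a nearby market in which the policy avoids a ball around $v$. Brouwer's theorem then gives a market in which $v$ is nevertheless the policy's average choice, up to a vanishing error. In that market the policy must keep moving.

**Remark 1.** The conclusion fails for some estimators that are not robust. Suppose the investor minimizes $\max_t|w^\top r_t-m|$ and breaks ties by least Euclidean norm. This is a convex program in $N+1$ free variables. Among $T+1$ observations, at most $N+1$ change its solution when deleted singly (Calafiore and Campi 2005). By exchangeability, $\Pr(\hat w\ne\hat w')\le 2(N+1)/(T+1)$. The sample range thus gives turnover $O(1/T)$ uniformly over all markets.

### 4.2. Instability is bounded by optimism

Consider any criterion in a decision variable $\vartheta$, and fix $r_2,\dots,r_T$. Let $\Lambda_x(\vartheta)$ be the criterion when the remaining observation is $x$, and let $\vartheta_x$ be a measurable minimizer.

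**Theorem 2.** *Let $x,x',y$ be independent with law $P$. If $\Lambda_y(\vartheta_x)$ and $\Lambda_x(\vartheta_x)$ are integrable, then*

$$E\,|\Lambda_y(\vartheta_x)-\Lambda_y(\vartheta_{x'})|\le 2\,E\,[\Lambda_y(\vartheta_x)-\Lambda_x(\vartheta_x)]. \tag{4}$$

*In particular, let $\hat\vartheta$ be a permutation-invariant minimizer of $\hat P\ell_\vartheta$ over a uniformly bounded family of losses, and let $\hat\vartheta'$ be its value on the next window. Then*

$$E\,\inf_{a\in\mathbb R}P\,|\ell_{\hat\vartheta}-\ell_{\hat\vartheta'}-a|\ \le\ 2\,E\,(P-\hat P)\ell_{\hat\vartheta}. \tag{5}$$

*For an M-portfolio whose loss takes values in $[0,1]$, is even and is nondecreasing in $|x|$, the right side is at most a universal constant times $\sqrt{N/T}$ in every market.*

### 4.3. The exact order for the S-portfolio

Consider the contaminated markets

$$P=(1-\varepsilon)\mathcal N(\mu,\Sigma)+\varepsilon Q,\qquad \Sigma\succ0,\qquad w_*=\frac{\Sigma^{-1}e}{e^\top\Sigma^{-1}e}\in W, \tag{6}$$

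with $Q$ arbitrary. We measure a trade by its volatility relative to that of $w_*$:

$$\|x\|_\Sigma=\Big(\frac{x^\top\Sigma x}{w_*^\top\Sigma w_*}\Big)^{1/2},\qquad \tau_T(P)=E\min\{1,\|\hat w-\hat w'\|_\Sigma\}.$$

The cap limits the contribution of exponentially rare windows in which the estimator breaks down. Note that $\|w-w_*\|_\Sigma^2$ is the relative excess variance of $w$ under the normal component.

**Theorem 3.** *There are constants $\varepsilon_0,\kappa,C>0$, depending only on the biweight constant $c$, such that the S-portfolio has the following properties for all $N\ge2$, $B\ge1$ and $0<\varepsilon\le\varepsilon_0$.*

*(a) For every $T$ and every market (6),*

$$\tau_T(P)\le C\Big(\sqrt{\frac{\varepsilon N}{T}}+\frac NT\Big).$$

*(b) For a suitable $\theta$ and every sufficiently large $J$, the market (1) satisfies*

$$\liminf_{T\to\infty}\sqrt T\,\tau_T(P)\ge\kappa\sqrt{\varepsilon N}.$$

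*In the same market, the minimum-variance policy has turnover $O(1/T)$.*

**Remark 2.** In part (b) the population problem has $\binom Nk$ solutions for some $k\in[N/4,3N/4]$. Each holds nearly equal amounts of $k$ assets. The factor $\sqrt N$ comes from the exponential number of competing solutions.

**Remark 3.** Theorems 1 and 3 are worst-case statements, and their lower bounds rely on ties or near-ties. They do not say that a fixed market with a unique, nondegenerate solution has turnover of order $T^{-1/2}$. They are therefore compatible with the favorable experiments of DeMiguel and Nogales (2009). They also do not cover policies that use the order of the data or the current holdings.

## 5. Restoring stability by averaging

Averaging over subsamples is a known way to stabilize an estimator (Bühlmann and Yu 2002, Soloff et al. 2024). Here it reduces the worst-case turnover by a factor of order $\sqrt{\varepsilon T}$, the square root of the expected number of contaminated dates in the window.

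**Corollary 1.** *In a market (6) with $0<\varepsilon\le\varepsilon_0$, put $n=\lceil N/\varepsilon\rceil$. Suppose $T\ge2n$ and $\sup_{w\in W}\|w-w_*\|_\Sigma^2\le\varepsilon\exp(\kappa n)$. Let $\bar w$ be the average of the S-portfolios of all $n$-element subsets of the window. Then*

$$E\|\bar w-w_*\|_\Sigma^2\le C\varepsilon,\qquad E\|\bar w-\bar w'\|_\Sigma\le C\sqrt N/T .$$

*The constants $\kappa$ and $C$ depend only on $c$.*

The proof of Theorem 3(b) shows that the S-portfolio itself has asymptotic excess variance of order $\varepsilon$ in the market (1). Averaging therefore loses nothing in the order of worst-case accuracy. The averaged policy need not minimize the S-estimator, even approximately, so Theorem 1 does not apply to it.

## 6. Conclusion

Robustness of a risk estimator does not pass to the portfolio that minimizes it. For the estimators of Definition 1, turnover of order at least $T^{-1/2}$ occurs arbitrarily close to every market with a positive density and a unique optimum. For the S-portfolio in the contaminated normal markets (6), the asymptotic worst case is $\sqrt{\varepsilon N/T}$, and asset-specific jumps suffice to produce it. Robust estimators can still support stable policies if the investor averages their minimizers.

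## Appendix A: Proofs

### A.1. Proof of Theorem 1

We first show that, in a finitely supported market, a dispersed policy has high turnover. The argument adapts the interpolation formula of Ivanisvili et al. (2020).

**Lemma 1.** *Suppose $P$ has $L$ support points, each of mass at least $p$. Then every policy satisfies*

$$E\|\hat w-E\hat w\|_1\le\pi\sqrt{2T/p}\;E\|\hat w-\hat w'\|_1+2\pi BLT\exp(-pT/8).$$

*Proof.* Let $X$ be the window. Form $Y$ by keeping $X_t$ if $b_t=1$ and redrawing it otherwise, where the $b_t$ are independent Bernoulli$(q)$ variables. Put $G_t=\hat w-E_t\hat w$, where $E_t$ integrates out date $t$. Since $E[G_t(Y)\mid X,b_t=0]=0$,

$$\frac{d}{dq}E[\hat w(Y)\mid X]=\sum_tE[G_t(Y)\mid X,b_t=1]=E\Big[\sum_t\frac{b_t-q}{q(1-q)}G_t(Y)\,\Big|\,X\Big].$$

Unconditionally, $Y$ has the law of $X$ and is independent of $(b_t)$. By permutation invariance, $G_t(Y)$ takes a common value $G^{(j)}$ on the $n_j$ dates where $Y_t$ is the $j$th support point. Integrating over $q\in(0,1)$ and applying Cauchy–Schwarz within each group of dates gives

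$$E\|\hat w-E\hat w\|_1\le\int_0^1\frac{dq}{\sqrt{q(1-q)}}\;E\sum_j\sqrt{n_j}\,\|G^{(j)}\|_1 .$$

The integral equals $\pi$. If every $n_j\ge pT/2$, the sum is at most $\sqrt{2/(pT)}\sum_t\|G_t\|_1$, and $E\|G_t\|_1\le E\|\hat w-\hat w'\|_1$. The complementary event has probability at most $L\exp(-pT/8)$, and on it the sum is at most $2BT$. ∎

Let $d$ be the bounded-Lipschitz metric, defined by test functions with supremum norm and Lipschitz constant at most one. Passing from markets to the return laws of a fixed $w\in W$ increases $d$ by a factor of at most $B$. We use the following form of (R1).

**(U)** *If $\mathcal K\subset\mathcal F$ is weakly compact and $\gamma>0$, there is $\eta>0$ such that, for all large $T$, $|\mathcal R_T(u)-\mathcal R(F)|\le\gamma$ whenever $F\in\mathcal K$ and the empirical law of $u$ is within $\eta$ of $F$.*

For a single $F$, this restates (R1). Approximating nearby laws by empirical laws then shows that $\mathcal R$ is continuous on $\mathcal F$. A finite cover gives (U).

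**Localization.** Let $w_0$ be the unique minimizer under $P_0$, and fix $w_1\in W\setminus\{w_0\}$. Choose $a\in\mathbb R^N$ and a compact convex neighborhood $V$ of $w_0$ in $W$ such that $a^\top(w_1-v)\ge1$ on $V$.

By (U) and uniqueness, there is $\eta_0>0$ such that, for large $T$,

$$d(\hat P,P_0)\le3\eta_0\quad\Longrightarrow\quad\hat w\in V. \tag{7}$$

Decrease $\eta_0$ so that the ball of radius $3\eta_0$ about $P_0$ lies in $\mathcal U$, and so that all covariance matrices of laws in this ball are bounded below by a fixed positive multiple of $I$. The latter is possible because $P_0$ is not supported on a hyperplane.

**A market that rejects a given portfolio.** Let $R\sim P_0$, and let $U$ be independent and uniform on $\{0,\dots,n-1\}$. Put $R^\circ=\Gamma_{U/n^2}(R)$, with $\Gamma$ acting coordinatewise. This action commutes with forming portfolios because $e^\top w=1$. Fix $n$ so large that $d(\operatorname{law}R^\circ,P_0)+2/n\le\eta_0$.

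For $v\in V$, let $F_v$ and $F_v^+$ be the laws of $v^\top R^\circ$ and $\Gamma_{1/n^2}(v^\top R^\circ)$. They belong to $\mathcal F$ and are continuous in $v$. By (R2),

$$5\gamma:=\min_{v\in V}\,[\mathcal R(F_v)-\mathcal R(F_v^+)]>0 .$$

Take $\eta$ from (U) for these laws and this $\gamma$. Define

$$\Delta_v=\mathbf 1\{U=0\}\,[\Gamma_{1/n}(v^\top R)-v^\top R].$$

Adding $\Delta_v$ replaces the value $U=0$ by $U=n$. Hence $v^\top R^\circ+\Delta_v$ has law $F_v^+$.

For $b\in(0,1]$, put

$$R^v=R^\circ+b^{-1}\Delta_v\,\big(a-(a^\top v)e\big),\qquad v^+=v+b\,\frac{w_1-v}{a^\top(w_1-v)}\in W.$$

The law of $R^v$ is within $\eta_0$ of $P_0$ for every $b$. For $w\in W$,

$$w^\top R^v=w^\top R^\circ+b^{-1}a^\top(w-v)\,\Delta_v,\qquad (v^+)^\top R^v=(v^+)^\top R^\circ+\Delta_v .$$

Since $|\Delta_v|\le1+B\|R\|_\infty$, we can choose first $b$ and then $\beta>0$ so that, for all $v\in V$:

- the law of $(v^+)^\top R^v$ is within $\eta/3$ of $F_v^+$, and $|\operatorname{pen}(v^+)-\operatorname{pen}(v)|\le\gamma$;
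- if $w\in W$ and $\|w-v\|_1\le\beta$, the law of $w^\top R^v$ is within $\eta/3$ of $F_v$, and $|\operatorname{pen}(w)-\operatorname{pen}(v)|\le\gamma$.

**Discretization.** Put $\eta_1=\min\{\eta_0,\eta/(3B)\}$. The laws of the $R^v$ are tight and weakly continuous in $v$. Take a continuous partition of unity $\chi_1,\dots,\chi_L$ subordinate to a fine cover of a large compact set together with the complement of that set. Choose a distinct point $x_j$ in each member of the cover. For small $p>0$, the market

$$P^v=\sum_j\big[(1-Lp)E\chi_j(R^v)+p\big]\,\delta_{x_j}$$

is within $\eta_1$ of the law of $R^v$ for every $v$. Its masses are continuous in $v$, and $P^v\in\mathcal U$.

Under $P^v$, we have $d(\hat P,P^v)\le\eta_1$ with probability $1-o(1)$, uniformly in $v$. On this event, (U) gives $\Lambda_T(w)-\Lambda_T(v^+)\ge5\gamma-4\gamma=\gamma$ whenever $\|w-v\|_1\le\beta$. The tolerance is eventually below $\gamma$. Together with (7), this gives

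$$\Pr\nolimits_{P^v}\big(\hat w\in V,\ \|\hat w-v\|_1>\beta\big)=1-o(1)\quad\text{uniformly in }v. \tag{8}$$

**The fixed point.** The mean $E_{P^v}\hat w$ is a polynomial in the masses of $P^v$, so it is continuous in $v$. Compose it with Euclidean projection onto $V$. By Brouwer's theorem, the composition has a fixed point $v_T$.

By (8) and convexity, the mean is within $o(1)$ of $V$. Thus $E\hat w=v_T+o(1)$ under $P=P^{v_T}$. Using (8) again, $E\|\hat w-E\hat w\|_1\ge\beta-o(1)$. Lemma 1 now gives the lower bound, with $c_1=\beta\sqrt p/5$.

**The minimum-variance policy.** Let $\hat\Sigma,\hat\Sigma'$ be the sample covariance matrices of the two windows. Adding the two first-order optimality inequalities gives

$$\lambda_{\min}(\hat\Sigma)\,\|\hat w_{\rm MV}-\hat w_{\rm MV}'\|_2\le B\,\|\hat\Sigma-\hat\Sigma'\|_{\rm op}. \tag{9}$$

The support is fixed and finite, so the right side is $O(1/T)$. The eigenvalue is bounded away from zero outside an event of exponentially small probability, uniformly in $v$. ∎

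### A.2. Proof of Theorem 2

Put $g_y(\vartheta)=\Lambda_y(\vartheta)-\Lambda_y(\vartheta_y)\ge0$. Then

$$|\Lambda_y(\vartheta_x)-\Lambda_y(\vartheta_{x'})|=|g_y(\vartheta_x)-g_y(\vartheta_{x'})|\le g_y(\vartheta_x)+g_y(\vartheta_{x'}).$$

Taking expectations and using $E\Lambda_y(\vartheta_y)=E\Lambda_x(\vartheta_x)$ proves (4).

For (5), take $\Lambda_y(\vartheta)=\ell_\vartheta(y)+\sum_{t\ge2}\ell_\vartheta(r_t)$. The sum contributes a term independent of $y$ inside the absolute value in (4). After averaging over $r_2,\dots,r_T$, the right side becomes $2E[P\ell_{\hat\vartheta}-\ell_{\hat\vartheta}(r_1)]$. Exchangeability lets us replace $\ell_{\hat\vartheta}(r_1)$ by $\hat P\ell_{\hat\vartheta}$.

For the last assertion, let $D=\sup_H|\hat P(H)-P(H)|$, where $H$ ranges over halfspaces. We use the standard Vapnik–Chervonenkis and bounded-differences estimates (van der Vaart and Wellner 1996, Boucheron et al. 2013):

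$$\|D\|_{L^4}\le C\sqrt{N/T},\qquad \Pr(D>ED+x)\le\exp(-2Tx^2). \tag{10}$$

Each set $\{\rho(f)>t\}$ is the whole space or a disjoint union of at most two halfspaces. Integrating over $t$ gives $|(\hat P-P)\rho(f)|\le2D$. ∎

### A.3. Proof of Theorem 3(a)

Below, $C$ and $\kappa$ denote positive constants that depend only on $c$ and may change from line to line. We may assume that $N/T$ is below a small constant, since otherwise the bound is trivial. By scale equivariance, we may also assume $w_*^\top\Sigma w_*=1$.

Write $P_0=\mathcal N(\mu,\Sigma)$ and $u(x)=w_*^\top(x-\mu)$. Every feasible $f$ equals $u+h$, where $h$ belongs to the $N$-dimensional space $\mathcal H=\{x\mapsto v^\top x-a: e^\top v=0\}$. Put $\|h\|^2=P_0h^2$. Since $\Sigma w_*$ is a multiple of $e$, the standard normal variable $u$ is independent of $\mathcal H$ under $P_0$. Also $\|w-w_*\|_\Sigma\le\|h\|$.

The function $t\mapsto E\rho((z+t)/s)$ is even and strictly increasing in $|t|$. Its second derivative at zero is $E[(z^2-1)\rho(z/s)]>0$. Independence and the Paley–Zygmund inequality therefore give

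$$P_0\rho((u+h)/s)-P_0\rho(u/s)\ge\kappa\min\{1,\|h\|^2\},\qquad s\in[1/2,2]. \tag{11}$$

The next lemma shows that losses identify portfolios.

**Lemma 2.** *Let $f=u+h$ and $f'=u+h'$ have weights $w$ and $w'$, with $\|h\|,\|h'\|\le1/4$. For $s\in[3/4,5/4]$ and every bounded measurable function $q$,*

$$P_0|\rho(f'/s)-q(f)|\ge\kappa\|w-w'\|_\Sigma .$$

*Proof.* The vectors $w-w_*$ and $w'-w_*$ are $\Sigma$-orthogonal to $w_*$ and have norm at most $1/4$. It follows that $\|w-w'\|_\Sigma\le\sqrt{17/16}\,\min_t\|w'-tw\|_\Sigma$. We can therefore write $f'/s=\alpha_0+\alpha_1z+\alpha_2z'$, where $z,z'$ are independent standard normals, $f$ is a function of $z$, and

$$|\alpha_0|\le1,\qquad \tfrac12\le\alpha_1\le2,\qquad \tfrac12\|w-w'\|_\Sigma\le\alpha_2\le1 .$$

By the symmetry $z'\mapsto-z'$ and the triangle inequality, the quantity to be bounded is at least

$$\tfrac12E|\rho(\alpha_0+\alpha_1z+\alpha_2z')-\rho(\alpha_0+\alpha_1z-\alpha_2z')|.$$

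With probability at least $\kappa$, we have $\alpha_0+\alpha_1z\in[2c/5,3c/5]$ and $z'\in[c/10,c/5]$. Both arguments then lie in $[c/5,4c/5]$, where $\rho'$ is bounded below. ∎

**A first localization.** Put $\chi(x)=x\rho'(x)\ge0$. Both $\rho$ and $\chi$ are Lipschitz and have bounded variation. For $g\in\{\rho,\chi\}$ and every affine $f$,

$$|(\hat P-P)g(f)|\le CD,\qquad|(\hat P-P_0)g(f)|\le C(\varepsilon+D). \tag{12}$$

Let $\hat f=u+\hat h$ be the solution and $\hat s=s(\hat f)$. Let $\mathcal G=\{D\le2\eta\}$ for a small constant $\eta$.

The function $s\mapsto P_0\rho(u/s)$ equals $K$ at $s=1$ and has negative derivative. On $\mathcal G$, (11) and (12) thus give $s(u)\le1+C(\varepsilon+D)$, and $s(f)\ge1-C(\varepsilon+D)$ for all $f$. Since $\hat s\le s(u)$,

$$|\hat s-1|\le C(\varepsilon+D),\qquad\hat P\rho(\hat f/\hat s)=K\le\hat P\rho(u/\hat s). \tag{13}$$

Take $\eta$ and $\varepsilon_0$ small. Then (11)–(13) imply, on $\mathcal G$,

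$$\|\hat h\|\le\tfrac14,\qquad|\hat s-1|\le\tfrac14,\qquad\hat P\chi(\hat f/s)\ge\kappa\quad\text{for }s\in[1/2,2]. \tag{14}$$

**A sharper localization.** Put $\delta=\sqrt{\varepsilon+N/T}$. For $h\in\mathcal H$ and $s\in[1/2,2]$, define

$$X(h,s)=(\hat P-P)[\rho((u+h)/s)-\rho(u/s)].$$

We claim that

$$\Big\|\sup_{\|h\|\le t,\;s}|X(h,s)|\Big\|_{L^4}\le Ct\sqrt{N/T}\qquad\text{for }t\ge\delta. \tag{15}$$

Symmetrize with independent signs, and condition on which dates are drawn from $Q$. If there are $n$ such dates, the Rademacher version of (10) bounds their contribution by $C\sqrt{Nn}/T$. This suffices because $\|\sqrt n\|_{L^4}\le C\sqrt{1+\varepsilon T}\le C\delta\sqrt T$.

On the normal dates, write the bracket defining $X$ as

$$[\rho(u+h)-\rho(u)]-\int_1^s[\chi((u+h)/\sigma)-\chi(u/\sigma)]\,\frac{d\sigma}{\sigma}.$$

Each bracket here is a $C$-Lipschitz function of the value of $h$ and vanishes when that value is zero. By the contraction inequality (Ledoux and Talagrand 1991, Theorem 4.12), we may replace it by $h$ at the cost of a constant factor. Cauchy–Schwarz in an orthonormal basis of $\mathcal H$ then gives $Ct\sqrt{N/T}$. This proves (15).

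Let $\Xi=\sup_{h,s}|X(h,s)|/\max\{\|h\|,\delta\}^{3/2}$. Summing (15) over dyadic shells gives $\|\Xi\|_{L^4}\le C\sqrt{N/(T\delta)}$.

Put $H=\max\{\|\hat h\|,\delta\}$. On $\mathcal G$, (11) and (13) give $H^2\le C(\delta^2+\Xi H^{3/2})$, and hence $H\le C(\delta+\Xi^2)$. Since $N/T\le\delta^2$, we obtain

$$E[\mathbf 1_{\mathcal G}\|\hat h\|^2]\le C\delta^2,\qquad E[\mathbf 1_{\mathcal G}|X(\hat h,\hat s)|]\le CE[\delta^{3/2}\Xi+\Xi^4]\le C\delta\sqrt{N/T}. \tag{16}$$

**From turnover to optimism.** Let $\mathcal G'$ be the event that the halfspace discrepancy of $r_2,\dots,r_T$ is at most $\eta$. By (10), its complement has probability at most $\exp(-\kappa T)$. On $\mathcal G'$, the full window belongs to $\mathcal G$ whatever the first observation is.

Fix $r_2,\dots,r_T$ in $\mathcal G'$ and use the criterion $\Lambda=\log s(f)$. Let $(f_x,s_x)$ be the solution when $r_1=x$. Let $w_x$ be its weights, and let $\nu_x\in[\kappa,C]$ be the average of $\chi(f_x/s_x)$ over that window.

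Now replace $x$ by $y$, and regard the window average of $\rho(f_x/s)$ as a function of $\log s$. At $s=s_x$ its value is

$$K+T^{-1}[\rho(f_x(y)/s_x)-\rho(f_x(x)/s_x)],$$

and its derivative is $-\nu_x+O(1/T)$. Its second derivative is bounded. Solving for the point where it equals $K$ gives, uniformly in $x$ and $y$,

$$T[\Lambda_y(f_x)-\Lambda_x(f_x)]=\frac{\rho(f_x(y)/s_x)-\rho(f_x(x)/s_x)}{\nu_x}+O(1/T). \tag{17}$$

Consequently, $T[\Lambda_y(f_x)-\Lambda_y(f_{x'})]$ equals

$$\rho(f_x(y)/s_x)/\nu_x-\rho(f_{x'}(y)/s_{x'})/\nu_{x'},$$

up to a term independent of $y$ and an error $O(1/T)$. By Lemma 2 and $P\ge(1-\varepsilon)P_0$, its mean absolute value over $y$ is at least $\kappa\|w_x-w_{x'}\|_\Sigma-C/T$.

Apply (4), use (17) on its right side, and average over $\mathcal G'$. Replacing $\mathcal G'$ by the permutation-invariant event $\mathcal G$ costs $O(\exp(-\kappa T))$. Exchangeability then gives

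$$\tau_T(P)\le C\,\Big|E\Big[\frac{\mathbf 1_{\mathcal G}}{\hat\nu}(P-\hat P)\rho(\hat f/\hat s)\Big]\Big|+\frac CT,\qquad\hat\nu=\hat P\chi(\hat f/\hat s). \tag{18}$$

**Bounding the optimism.** Put $Y=(P-\hat P)\rho(u)$. Then

$$(P-\hat P)\rho(\hat f/\hat s)=-X(\hat h,\hat s)-\int_1^{\hat s}(P-\hat P)\chi(u/\sigma)\,\frac{d\sigma}\sigma+Y .$$

The first term is controlled by (16). By (12) and (13), the second is at most $C(\varepsilon+D)D$ in absolute value, which has mean at most $C\delta\sqrt{N/T}$.

For the third, $EY=0$ and $EY^2\le1/T$. With $\nu_0=E\chi(z)$, (12)–(14) give

$$|\mathbf 1_{\mathcal G}/\hat\nu-1/\nu_0|\le C(\mathbf 1_{\mathcal G}\|\hat h\|+\varepsilon+D).$$

The right side has $L^2$ norm at most $C\delta$. By Cauchy–Schwarz, the third term contributes at most $C\delta/\sqrt T$ to (18). Altogether $\tau_T(P)\le C\delta\sqrt{N/T}$. ∎

### A.4. Proof of Theorem 3(b)

The following lemma converts competition among tied solutions into turnover. It needs only convergence in probability, although the switching event itself has vanishing probability.

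**Lemma 3.** *Let $\phi_1,\dots,\phi_M$, $M\ge2$, be bounded centered functions that are distinct in $L^2(P)$. Let $w_1,\dots,w_M$ be points of a Euclidean space such that, for some $\omega>0$ and all $i,j$,*

$$\|w_i-w_j\|\;P|\phi_i-\phi_j|\ge\omega\,P(\phi_i-\phi_j)^2 .$$

*Let $\hat w$ be a uniformly bounded, permutation-invariant statistic with $\hat w-w_{\hat I}\to0$ in probability, where $\hat I$ minimizes $\hat P\phi_i$. Then*

$$\liminf_{T\to\infty}\sqrt T\,E\|\hat w-\hat w'\|\ge\frac\omega2\,E\max_iG_i,$$

*where $G$ is a centered normal vector with covariances $P\phi_i\phi_j$.*

*Proof.* Write $\phi_i=-a_i^\top\psi$, where the components of $\psi$ form an orthonormal basis of the span of the $\phi_i$. Then $Z_T=T^{-1/2}\sum_t\psi(r_t)$ converges in law to a standard normal vector $Z$, whose density we denote by $\varphi$.

The index $I(z)=\arg\max_ia_i^\top z$ is constant on the interiors of the full-dimensional cones in the normal fan of the convex hull of the $a_i$. Let $\mathcal S_{ij}$ be the facet shared by two adjacent cones, and put $\gamma_{ij}=\int_{\mathcal S_{ij}}\varphi$. Sums below run over unordered adjacent pairs.

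For numbers $q_i$, a vector $v$ and a smooth bounded function $\xi$ with bounded gradient, the divergence theorem gives

$$E\big[q_{I(Z)}\big(\xi(Z)v^\top Z-v^\top\nabla\xi(Z)\big)\big]=\sum(q_i-q_j)\frac{v^\top(a_i-a_j)}{|a_i-a_j|}\int_{\mathcal S_{ij}}\xi\varphi . \tag{19}$$

Take $\xi=1$, let $v$ be a coordinate vector and $q_i=v^\top a_i$, and sum over coordinates. This yields

$$E\max_iG_i=\sum|a_i-a_j|\,\gamma_{ij}. \tag{20}$$

Fix $\eta>0$. Choose smooth functions $\xi_{ij}$ with values in $[0,1]$ and disjoint compact supports, such that $\xi_{ij}$ vanishes on all other facets and $\int_{\mathcal S_{ij}}\xi_{ij}\varphi\ge(1-\eta)\gamma_{ij}$. Let $g_{ij}$ be $\frac12\operatorname{sign}(\phi_j-\phi_i)$ minus its mean, and put $v_{ij}=P(g_{ij}\psi)$. Then

$$|g_{ij}|\le1,\qquad v_{ij}^\top(a_i-a_j)=\tfrac12P|\phi_i-\phi_j| .$$

With $n_{ij}=(w_i-w_j)/\|w_i-w_j\|$, define

$$\Upsilon(z,x)=\sum\xi_{ij}(z)g_{ij}(x)n_{ij}.$$

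This function has norm at most one and mean zero in $x$.

Let $Z_T^{-t}=Z_T-T^{-1/2}\psi(r_t)$, and let $\hat w^{(t)}$ be the statistic after $r_t$ is redrawn. Since $r_t$ is independent of $(\hat w^{(t)},Z_T^{-t})$, we have $E\langle\hat w^{(t)},\Upsilon(Z_T^{-t},r_t)\rangle=0$. Hence

$$\sqrt T\,E\|\hat w-\hat w'\|\ge E\Big\langle\hat w,\ T^{-1/2}\sum_t\Upsilon(Z_T^{-t},r_t)\Big\rangle. \tag{21}$$

By Taylor's theorem, the second argument of the inner product equals

$$\sum n_{ij}\big[\xi_{ij}(Z_T)\,\sqrt T\hat Pg_{ij}-\nabla\xi_{ij}(Z_T)^\top\hat P(g_{ij}\psi)\big]+O(T^{-1/2}).$$

It is bounded in $L^2$. Jointly with $Z_T$, the variable $\sqrt T\hat Pg_{ij}$ converges to a normal variable with conditional mean $v_{ij}^\top Z$ given $Z$, and $\hat w$ converges to $w_{I(Z)}$. By uniform integrability and (19), the right side of (21) converges to

$$\sum\frac{\|w_i-w_j\|\,P|\phi_i-\phi_j|}{2|a_i-a_j|}\int_{\mathcal S_{ij}}\xi_{ij}\varphi\ \ge\ (1-\eta)\frac\omega2\sum|a_i-a_j|\,\gamma_{ij}.$$

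Now use (20) and let $\eta\to0$. ∎

We turn to the market (1). Here $w_*=e/N$ has variance one under the normal component, and $\|x\|_\Sigma^2=\theta\varepsilon N\|x\|_2^2$ whenever $e^\top x=0$.

**The number of assets held.** Put $g(t)=E\rho(\sqrt t\,z)$, so that $g(1)=K$ and $g'>0$. For a set $A$ of $j$ assets, let $w^A$ be the equally weighted portfolio on $A$. It uniquely minimizes normal variance among portfolios supported on $A$, and its variance is $\sigma_j^2=1+\theta\varepsilon(N/j-1)$.

Define $s_j$ by

$$(1-\varepsilon)g(\sigma_j^2/s_j^2)+\varepsilon j/N=K .$$

With $x=j/N$, we have

$$s_j^2=\frac{1+\theta\varepsilon(1/x-1)}{g^{-1}\big((K-\varepsilon x)/(1-\varepsilon)\big)}=\big[1+\theta\varepsilon(1/x-1)\big]\Big[1+\frac{\varepsilon(x-K)}{g'(1)}+O(\varepsilon^2)\Big].$$

For $\theta=1/(4g'(1))$, the term of order $\varepsilon$ is a positive multiple of $x+1/(4x)$ plus a constant. Some $j/N$ lies in $[1/2,2/3]$, where $x+1/(4x)\le25/24$. Outside $[1/4,3/4]$ it is at least $13/12$. Hence, for small $\varepsilon_0$ and all $\theta$ in a fixed small interval around $1/(4g'(1))$, every minimizer of $s_j$ lies in $[N/4,3N/4]$.

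The $s_j^2$ are affine in $\theta$ with distinct intercepts. We can therefore fix $\theta$ in this interval so that the minimizer $k$ is unique. Note that $s_k=1+O(\varepsilon)$.

**The population solutions.** The population version of (2) uses

$$\Phi(f,s)=(1-\varepsilon)P_0\rho(f/s)+\frac{\varepsilon}{2N}\sum_{i,\pm}\rho\Big(\frac{\pm Jw_i-m}{s}\Big).$$

Let $s_*$ be its optimal scale. For large $J$, the choice $(w^A,0)$ with $|A|=k$ has scale $s_k$, so $s_*\le s_k$. The equation $\Phi=K$ also shows that $s_*\ge1/2$ and that optimal values of $m$ are bounded.

Take population solutions along any sequence $J\to\infty$. Pass to a subsequence on which $w$, $m$ and $s_*$ converge and each $Jw_i$ converges in $[-\infty,\infty]$. Let $A$ be the set of indices with $|Jw_i|\to\infty$, and put $j=|A|$. The limiting portfolio is supported on $A$, so $j\ge1$. Writing $s_\infty=\lim s_*\le s_k\le s_j$, we get

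$$K=\lim\Phi\ge(1-\varepsilon)g(\sigma_j^2/s_\infty^2)+\varepsilon j/N\ge K .$$

Equality forces $j=k$, $s_*\to s_k$, $w\to w^A$, $m\to0$, and $Jw_i\to0$ for $i\notin A$.

Thus, for any small $\zeta>0$ and all large $J$, every solution lies in one of the disjoint convex sets

$$\mathcal C_A=\{(w,m)\in W\times\mathbb R:\ \|w-w^A\|_\infty\le\zeta,\ |m|\le\zeta,\ |Jw_i|\le\zeta\text{ for }i\notin A\},\qquad|A|=k .$$

The solutions are exactly the minimizers of $\Phi(\cdot,s_*)$. On $\mathcal C_A$, the jump terms with $i\in A$ are constant and those with $i\notin A$ are convex. The normal term is strictly convex. Indeed, $\rho''$ is Lipschitz, so its second derivative at $u+h$ in the direction $h'$ is at least $(\kappa-C\|h\|)\|h'\|^2$, and $\|h\|\le C\sqrt\varepsilon$ on $\mathcal C_A$ for small $\zeta$.

Each $\mathcal C_A$ therefore contains at most one solution. By symmetry among the assets, it contains exactly one. Call it $f_A$, with weights $w_A$.

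**Distances between solutions.** Put $\phi_A=\rho(f_A/s_*)-K$ and $d_{AA'}=\|w_A-w_{A'}\|_\Sigma$. As $J\to\infty$,

$$d_{AA'}^2\to\theta\varepsilon N\,|A\triangle A'|/k^2,\qquad Q(\phi_A-\phi_{A'})^2\to|A\triangle A'|/N .$$

Fix a large $J$. The Lipschitz property of $\rho$ and Lemma 2 give

$$d_{AA'}^2\ge\kappa\varepsilon\frac{|A\triangle A'|}N,\qquad P(\phi_A-\phi_{A'})^2\le Cd_{AA'}^2,\qquad P|\phi_A-\phi_{A'}|\ge\kappa d_{AA'} . \tag{22}$$

**Which solution is selected.** This step is the usual expansion of an optimal value with several minimizers; compare Shapiro (1991). Put $Z_A=\sqrt T\hat P\phi_A$. Let $\nu>0$ be the value of $-\partial_s\Phi(f_A,s_*)$, which is the same for all $A$.

By (12) and (14), $\hat s\to s_*$ and the distance from $\hat f$ to the nearest solution $f_{\tilde A}$ tends to zero, both in probability. Near these solutions, the functions $\rho(f/s)$ are Lipschitz in a finite-dimensional parameter, with a square-integrable Lipschitz constant. Their empirical process is therefore stochastically equicontinuous. Since $\Phi(\hat f,s_*)\ge K$,

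$$K=\hat P\rho(\hat f/\hat s)\ge K-(\nu+o_P(1))(\hat s-s_*)+T^{-1/2}(Z_{\tilde A}+o_P(1)).$$

At each fixed $f_A$, the same expansion holds with equality and gives $\sqrt T(s(f_A)-s_*)=Z_A/\nu+o_P(1)$. As $\hat s\le s(f_A)$, we conclude that $Z_{\tilde A}\le\min_AZ_A+o_P(1)$. By (22), the normal limit of $(Z_A)$ has almost surely no ties. Hence $\tilde A$ minimizes $\hat P\phi_A$ with probability tending to one.

**Conclusion of the proof.** Apply Lemma 3 to the $\Sigma$-projection of $\hat w$ onto the ball of radius $1/2$ about $w_*$. This ball contains every $w_A$, and the projected trade has size at most $\min\{1,\|\hat w-\hat w'\|_\Sigma\}$. By (22),

$$\liminf_{T\to\infty}\sqrt T\,\tau_T(P)\ge\kappa\,E\max_AG_A .$$

Form $\min\{k,N-k\}\ge N/4$ disjoint pairs of assets. Select one asset from each pair, and complete the selection to size $k$ with a fixed set of unpaired assets. The Gilbert–Varshamov bound gives at least $\max\{2,\exp(\kappa N)\}$ such sets with pairwise symmetric differences at least $\kappa N$.

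By (22), the corresponding $G_A$ are $\kappa\sqrt\varepsilon$-separated in $L^2$. Sudakov's inequality states that $M$ centered jointly normal variables at pairwise distance at least $a$ have expected maximum at least $\kappa a\sqrt{\log M}$. Thus $E\max_AG_A\ge\kappa\sqrt{\varepsilon N}$.

Finally, the market (1) has finite fourth moments and a positive definite covariance matrix. The right side of (9) has mean $O(1/T)$. By Chebyshev's inequality, $\lambda_{\min}(\hat\Sigma)$ is bounded away from zero outside an event of probability $O(1/T)$. This proves the claim about $\hat w_{\rm MV}$. ∎

### A.5. Proof of Corollary 1

Let $\hat w_n$ be the S-portfolio of $n$ observations. Since $N/n\le\varepsilon_0$, the estimates of Section A.3 apply to this window length. By (10), (16) and the assumption on $W$, we have $E\|\hat w_n-w_*\|_\Sigma^2\le C\varepsilon$. Jensen's inequality gives the first assertion.

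Let $V_j$ be the variance of the degree-$j$ part of the Hoeffding decomposition of $\hat w_n$, so that $\sum_{j\ge1}V_j\le C\varepsilon$. The corresponding variance for $\bar w$ is $V_j\binom nj/\binom Tj\le V_j(n/T)^j$. Since $n/T\le1/2$,

$$E\|\bar w-\bar w'\|_\Sigma^2\le\frac2T\sum_{j\ge1}j\Big(\frac nT\Big)^jV_j\le\frac{2n}{T^2}\,C\varepsilon\le\frac{CN}{T^2}.\qquad∎$$
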